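# Q Cannot Always Play That Game: The Critical Discount Factor of Least-Squares Fitted Q-Iteration over All Convex-Concave Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex-concave $Q$-functions make the minimax Bellman operator of a continuous-action zero-sum Markov game tractable. However, the guarantee of Gupta et al. (2026) for fitted $Q$-iteration with such functions needs the class to approximate the Bellman update of each of its members. We ask whether it suffices that the fixed point $Q^*$ be convex-concave and the class be fully expressive. Consider exact least-squares regression over all convex-concave functions, with uniformly sampled actions of dimensions $d_u,d_v\ge1$. We show that the answer changes at the discount factor
$$\gamma_c=\max\Big\{0,\ \frac{2}{d_u+2}+\frac{2}{d_v+2}-1\Big\}.$$
Below $\gamma_c$, the iteration converges in every bounded Lipschitz game with convex-concave $Q^*$. Above $\gamma_c$, it stalls at a wrong policy in such a game with three states. In particular, no discount factor is safe when $d_ud_v\ge4$. In that case the failure persists for large finite batches and every sufficiently rich class of uniformly bounded, uniformly Lipschitz convex-concave functions. These results follow from a dichotomy: least-squares projection onto convex-concave functions amplifies uniform perturbations of such functions by a bounded factor if and only if $d_ud_v\le3$.

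## 1 Introduction

Fitted $Q$-iteration (FQI) learns the state-action value function of a discounted Markov game by repeated regression. With continuous actions, every regression target requires the solution of a minimax problem. Gupta et al. (2026) make this step tractable by fitting networks of the form
$$N^1(s,u)-N^2(s,v)+u^\top M(s)v,\tag{1}$$
where $N^1$ and $N^2$ are convex in the actions. Their finite-sample bound contains a term $\delta_{\rm approx}$, the worst error made in approximating a Bellman update from within the class.

Two improvements suggest themselves. The first is to use a richer coupling than the bilinear one. Gupta et al. raise this possibility, and Warin (2026) and Ortiz (2026) develop richer architectures for other purposes. The second is to replace $\delta_{\rm approx}$ by the error in approximating $Q^*$ alone. This matters because Bellman updates need not preserve convex-concavity, even when $Q^*$ has it. In this work, we determine how far the second improvement is possible once the first is taken to its limit.

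The closest guarantees for continuous-action FQI all assume Bellman completeness or pay for its failure (Antos et al., 2007; Haußmann et al., 2026; Gupta et al., 2026). It is well known that representing $Q^*$ is insufficient for general function classes (Tsitsiklis and Van Roy, 1996; Foster et al., 2022). Those examples choose a class that ties different states together. Here the class is fixed, states are fitted separately, and the only constraint is the shape of $Q$ in the actions.

The link between convergence and sup-norm expansion of the fitting step is due to Gordon (1995). For linear least squares, this expansion is the Lebesgue constant (Maran and Szepesvári, 2026). It is at most $3$ for univariate linear splines (Ciesielski, 1963) and unbounded over planar triangulations (Oswald, 2008). Our lower bound borrows the idea of geometrically shrinking cells from the spline setting. Balancing a residual along the segments on which a convex function is affine goes back to Rochet and Choné (1998). Sup-norm comparisons for univariate shape-constrained estimators are known as Marshall lemmas (Dümbgen et al., 2006). We know of no earlier result of this kind for convex-concave functions. Our contributions are as follows.

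- **Contribution 1.** We compute the worst-case factor by which least-squares projection onto convex-concave functions, under the uniform measure, widens a uniform error band. It equals $(d_u+2)(d_v+2)/(4-d_ud_v)$ if $d_ud_v\le3$ and is infinite otherwise.
- **Contribution 2.** We deduce that $\gamma_c$ is the convergence threshold of exact FQI over this class when $Q^*$ is convex-concave. For $d_ud_v\ge4$ and every discount factor, we also give a game in which the sampled algorithm of Gupta et al. fails for all sufficiently rich bounded Lipschitz convex-concave classes.

For comparison, we show that exact FQI over functions of the form (1), on cubes, has a positive range of safe discount factors in every dimension when $Q^*$ has that form.

## 2 Preliminaries

**Notation.** The action sets $\mathcal U\subset\mathbb R^{d_u}$ and $\mathcal V\subset\mathbb R^{d_v}$ are compact and convex, with the origin in their interiors. We write $d=d_u+d_v$, and $\Omega$ for the interior of $\mathcal U\times\mathcal V$. The inner product $\langle\cdot,\cdot\rangle$, the norm $\|\cdot\|_2$ and the volume $|A|$ refer to the uniform probability measure on $\Omega$. We set $\operatorname{osc}\phi=\sup\phi-\inf\phi$ and $\operatorname{val}\phi=\inf_u\sup_v\phi(u,v)$, with actions ranging over the interiors. *Convex-concave* means convex in $u$ and concave in $v$.

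In a zero-sum Markov game $(\mathcal S,\mathcal U,\mathcal V,P,r,\gamma)$ with $\gamma\in(0,1)$, player 1 chooses $u$ to minimize the discounted return and player 2 chooses $v$ to maximize it. The minimax Bellman operator is
$$\mathcal TQ(s,u,v)=r(s,u,v)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,u,v)}\big[\operatorname{val}Q(s',\cdot,\cdot)\big].$$
Its fixed point is $Q^*$, and $V^*(s)=\operatorname{val}Q^*(s,\cdot,\cdot)$. Writing $V^{\pi,\mu}$ for the return of pure Markov policies $\pi,\mu$, the Nash gap under a state distribution $\rho$ is
$$\texttt{NashGap}_\rho(\pi,\mu)=\mathbb E_{s\sim\rho}\Big[\sup_{\mu'}V^{\pi,\mu'}(s)-\inf_{\pi'}V^{\pi',\mu}(s)\Big].$$

We call Algorithm 1 of Gupta et al. *sampled FQI*. In round $k$ it draws $n$ fresh tuples $(s,u,v)$ from a distribution $\sigma$, together with next states $s'$. An $\epsilon$-accurate oracle returns actions $(\hat u,\hat v)$ with
$$\max_vQ_k(s',\hat u,v)-\min_uQ_k(s',u,\hat v)\le\epsilon.$$
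The iterate $Q_{k+1}$ is a least-squares fit, within a class $\mathcal F$, to the targets $r(s,u,v)+\gamma Q_k(s',\hat u,\hat v)$.

**Remark 1 (Three-state games).** Our examples have three states, which are sampled and evaluated uniformly. To obtain a convex state space, regard them as the vertices of a triangle and extend $r$ and $P$ affinely in $s$, keeping all sampling on the vertices. The examples then satisfy the assumptions of Gupta et al. on the game and the sampling distribution, with concentrability coefficients at most $3$.

## 3 Convex-Concave Least-Squares Approximation

Let $\mathcal C$ be the cone of square-integrable convex-concave functions on $\Omega$. It is closed in $L^2$ (Appendix A.1), and we write $\Pi$ for the nearest-point projection onto it. For $d_ud_v\le3$, define
$$\Lambda_+=\frac{2(d_u+2)}{4-d_ud_v},\qquad\Lambda_-=\frac{2(d_v+2)}{4-d_ud_v},\qquad\Lambda=\Lambda_++\Lambda_--1=\frac{(d_u+2)(d_v+2)}{4-d_ud_v}.$$
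For $d_ud_v\ge4$, set all three to $+\infty$. In both cases $\gamma_c=1/\Lambda$.

**Theorem 1 (Amplification of uniform errors).**

(a) *Let $d_ud_v\le3$, and let $f\in\mathcal C$ be continuous on $\mathcal U\times\mathcal V$. Every measurable $y$ with $f\le y\le f+1$ satisfies*
$$f+1-\Lambda_-\ \le\ \Pi y\ \le\ f+\Lambda_+\qquad\text{on }\Omega.$$

(b) *Let $d_u,d_v\ge1$ be arbitrary. For every $M<\Lambda_+$ there are Lipschitz functions $f,g\in\mathcal C$ and a Lipschitz $y$ such that $f\le y\le f+1$, $\Pi y=g$, and $g-f>M$ at some point of $\Omega$. For every $M<\Lambda_-$ there is such a triple with $g-f<1-M$ at some point of $\Omega$.*

The proof is in Appendix A. The mechanism is feedback between the players. An undershoot of the fit at one end of a segment in the $u$-direction can produce an overshoot $d_u/2$ times as large at the other end. A segment in the $v$-direction can turn this into an undershoot that is larger by a further factor $d_v/2$. The gain of one round is therefore $d_ud_v/4$.

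Part (b) arranges arbitrarily many rounds along a staircase. For $d_u=d_v=2$, the errors at its successive corners are approximately $0,1,-1,3,-3,5,\dots$. Part (a) shows that no other geometry does worse.

## 4 Minimax Fitted Q-Iteration without Bellman Completeness

The following assumptions hold throughout this section.

**Assumption 1 (Game).** The reward is bounded. The reward and the transition kernel are measurable, and are Lipschitz in the actions uniformly over states, the kernel in total variation.

**Assumption 2 (Sampling).** Under $\sigma$, the actions are uniform on $\mathcal U\times\mathcal V$ at every state.

Removing the statistical error, the oracle error and every restriction other than convex-concavity gives *exact FQI*:
$$Q_{k+1}(s,\cdot,\cdot)=\Pi\big[\mathcal TQ_k(s,\cdot,\cdot)\big].\tag{2}$$
Let $\delta_*=\inf_f\|f-Q^*\|_\infty$, where $f$ ranges over functions that are continuous and convex-concave in the actions at each state. Unlike $\delta_{\rm approx}$, this quantity involves only $Q^*$.

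**Theorem 2 (Critical discount factor).**

(a) *If $\gamma<\gamma_c$, then exact FQI from any bounded $Q_0$ satisfies*
$$\operatorname{osc}(Q_K-Q^*)\le\Big(\frac{\gamma}{\gamma_c}\Big)^K\operatorname{osc}(Q_0-Q^*)+\frac{4\delta_*}{\gamma_c-\gamma},$$
*where the oscillation is over states and actions. If $\delta_*=0$, then $Q_K\to Q^*$ uniformly.*

(b) *If $\gamma>\gamma_c$, there is a three-state game with convex-concave $Q^*$ in which exact FQI from $Q_0=0$ gives the same Lipschitz function $\bar Q\ne Q^*$ at every step $k\ge1$. Every saddle-point policy pair of $\bar Q$ has a positive Nash gap.*

The threshold does not depend on the shapes of the action sets:

| $(d_u,d_v)$, in either order | $(1,1)$ | $(1,2)$ | $(1,3)$ | all others |
|---|---|---|---|---|
| $\gamma_c$ | $1/3$ | $1/6$ | $1/15$ | $0$ |

One might hope that sampling noise would dislodge the wrong fixed point. When $\gamma_c=0$, it need not. Let $\mathcal C_L$ denote the functions that, at every state, are convex-concave, $L$-Lipschitz and bounded by $L$.

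**Theorem 3 (Failure of sampled FQI).** *Let $d_ud_v\ge4$ and $\gamma\in(0,1)$. There are a three-state game with convex-concave $Q^*$ and constants $L,\epsilon_0>0$ with the following property.*

*Let $\mathcal F\ni0$ be any uniformly bounded, uniformly Lipschitz class of convex-concave functions that approximates every member of $\mathcal C_L$ within $\epsilon_0$ in $L^2(\sigma)$. Run sampled FQI from $Q_0=0$ with an $\epsilon_0$-accurate oracle and batch size $n\ge C_{\mathcal F}\log(2K/\delta)$, where $C_{\mathcal F}$ depends only on $\mathcal F$ and the game. With probability at least $1-\delta$, the oracle policies of $Q_k$ satisfy*
$$\texttt{NashGap}_\rho(\pi_k,\mu_k)\ge\frac{\gamma}{12}\|V^*\|_\infty>0\qquad\text{for all }1\le k\le K,$$
*where $\rho$ is uniform on the three states.*

The class may be finite, and it may contain $Q^*$. Hence, for $d_ud_v\ge4$ and at any discount factor, $\delta_{\rm approx}$ in the bound of Gupta et al. cannot be replaced by the distance from $Q^*$ to the class. This does not contradict their theorem, since our game is not Bellman complete.

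Bilinear coupling prevents the feedback behind these examples. Let $\mathcal A\subset\mathcal C$ consist of the functions $N^1(u)-N^2(v)+u^\top Mv$ with arbitrary square-integrable convex $N^1,N^2$.

**Proposition 1 (Bilinear coupling).** *Let $\mathcal U=[-1,1]^{d_u}$ and $\mathcal V=[-1,1]^{d_v}$, and suppose $Q^*(s,\cdot,\cdot)\in\mathcal A$ for all $s$. If $\gamma<1/(2d+3)$, then iteration (2), with projection onto $\mathcal A$ in place of $\Pi$, converges uniformly to $Q^*$ from every bounded $Q_0$.*

Theorem 2 is proved in Appendix B, Theorem 3 in Appendix C, and Proposition 1 in Appendix D.

## 5 Conclusion

For exact least-squares FQI over all convex-concave functions with uniform actions, a convex-concave $Q^*$ guarantees convergence below $\gamma_c$ and does not guarantee it above $\gamma_c$. The threshold is already zero when both players act in the plane. Richer convex-concave classes therefore need a further assumption on the game or a different fitting rule.

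Our negative results are worst-case statements about least-squares FQI, not about every learner. Their Nash gaps can be very small relative to the range of the rewards. Our positive results concern exact regression, and we do not settle convergence at $\gamma=\gamma_c$.

## References

- A. Antos, R. Munos, C. Szepesvári. Fitted Q-iteration in continuous action-space MDPs. *NeurIPS*, 2007.
- Z. Ciesielski. Properties of the orthonormal Franklin system. *Studia Mathematica* 23, 1963.
- L. Dümbgen, K. Rufibach, J. A. Wellner. Marshall's lemma for convex density estimation. arXiv:math/0609277, 2006.
- D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*, 2022.
- G. J. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.
- K. Gupta, J. Li, C. Armstrong, L. Peters, R. E. Allen, U. Topcu, D. Fridovich-Keil. Q can play that game: online fitted Q-iteration for continuous-action zero-sum Markov games with convex-concave function approximation. arXiv, October 2026.
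- M. Haußmann, M. M. Çelikok, M. Kandemir. Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates. arXiv:2605.05791, 2026.
- D. Maran, C. Szepesvári. Beyond least squares: uniform approximation and the hidden cost of misspecification. arXiv:2612.22499, 2026.
- M. Ortiz. Minmax neural-network architectures for data-to-solution value maps in nonlinear elasticity with generalized loads and variable Dirichlet data. arXiv:2606.14610, 2026.
- P. Oswald. A counterexample concerning the $L_2$-projector onto linear spline spaces. *Mathematics of Computation* 77, 2008.
- J.-C. Rochet, P. Choné. Ironing, sweeping, and multidimensional screening. *Econometrica* 66, 1998.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- J. N. Tsitsiklis, B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning* 22, 1996.
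- X. Warin. Saddle networks: structure-preserving architectures for convex-concave functions. arXiv:2605.28894, 2026.

## Appendix A: Proof of Theorem 1

We collect two facts in A.1, prove part (a) in A.2, and prove part (b) in A.3 and A.4.

### A.1 Useful Facts

**Fact 1.** *The cone $\mathcal C$ is closed in $L^2$. Within $\mathcal C$, $L^2$ convergence implies locally uniform convergence, and the Lipschitz members are dense.*

*Proof.* Finite convex-concave functions on $\Omega$ are locally Lipschitz. A sequence of them with finite pointwise limits on a dense product set converges locally uniformly to a convex-concave function (Rockafellar, 1970, Theorems 35.1 and 35.4). Every set of full measure contains a dense product set, as one sees by drawing two independent uniform sequences. Passing to almost everywhere convergent subsequences gives the first two claims. For the third, the dilations $\psi(tu,tv)$ with $t<1$ are Lipschitz and converge to $\psi$ in $L^2$ as $t\uparrow1$. ∎

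The next fact is an elementary inequality of Favard–Berwald type.

**Fact 2.** *If $b\ge0$ is continuous and concave on $[0,R]$ and $m\ge1$, then*
$$b(0)\int_0^Rb\,x^{m-1}dx\le\frac{m+2}{2}\int_0^Rb^2x^{m-1}dx,\qquad\int_0^Rb\,x^{m-1}dx\ge\frac{b(0)}{m+1}\int_0^Rx^{m-1}dx.$$

*Proof.* Multiply $b(0)\le b(x)-xb'(x)$ by $b(x)x^{m-1}$, integrate by parts, and discard the boundary term $-R^mb(R)^2/2$. The second inequality follows from $b(x)\ge b(0)(1-x/R)$. ∎

### A.2 The Upper Bound

**Lemma 1 (One-sided bound).** *Let $\underline f\in\mathcal C$ be continuous on $\mathcal U\times\mathcal V$. Let $y$ be bounded and measurable, with $y\le\underline f+c$ for some $c>0$. Let $g\in\mathcal C$ be bounded, with $g\ge\underline f$, and suppose that*
$$\langle g-y,\ g-g'\rangle\le0\qquad\text{for all }g'\in\mathcal C\text{ with }\underline f\le g'\le g.\tag{3}$$
*Then $g\le\underline f+\frac{d_u+2}{2}c$.*

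*Proof.* Unless stated otherwise, $u$ and $v$ range over the interiors of the action sets.

**Step 1: Reduction to one point.** The function $\hat g(u,q)=\sup_v[g(u,v)-q\cdot v]$ is finite and jointly convex. Fix a point $(u_0,q_0)$ at which it is differentiable. Define
$$\mathcal K=\{(\ell,v):\ \ell\text{ affine},\ \ell\le g(\cdot,v)\},\qquad S(\ell,v)=\hat g(u_0,q_0)-\ell(u_0)+q_0\cdot v.$$
The set $\mathcal K$ is convex because $g$ is concave in $v$. The function $S$ is affine and has infimum $0$ on $\mathcal K$.

For $(\ell,v)\in\mathcal K$, the map $(u,q)\mapsto\ell(u)-q\cdot v$ is an affine minorant of $\hat g$ with slack $S(\ell,v)$ at $(u_0,q_0)$. By differentiability, $S(\ell,v)\to0$ forces $(\ell,v)$ to converge to a single pair $(\ell_0,v_0)$. Here $v_0\in\mathcal V$ may lie on the boundary, and $\ell_0(u_0)-q_0\cdot v_0=\hat g(u_0,q_0)$.

Put $a=\ell_0-\underline f(\cdot,v_0)$, a continuous concave function. We will show that
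$$a(u_0)\le\tfrac{d_u+2}{2}c.\tag{4}$$
This implies
$$\hat g(u,q)\le\sup_v[\underline f(u,v)-q\cdot v]+\tfrac{d_u+2}{2}c$$
at all differentiability points, and hence everywhere by continuity. Taking $q$ to be a supergradient of $\underline f(u,\cdot)$ at $v$ then proves the lemma at $(u,v)$. In proving (4), we may assume $a(u_0)>0$.

**Step 2: Choice of scale.** For almost every $(u,v)$, the function $g(\cdot,v)$ is differentiable at $u$, with tangent affine function $\ell_{u,v}$. Let
$$A_\eta=\{(u,v):S(\ell_{u,v},v)<\eta\}.$$
We claim that $|A_\eta|\ge c_0\eta^d$ for some $c_0>0$ and all small $\eta$. The function $v\mapsto\hat g(u_0,q_0)-g(u_0,v)+q_0\cdot v$ is bounded and convex with infimum $0$. It is therefore below $\eta/2$ on a homothetic copy of $\mathcal V$ with ratio proportional to $\eta$. Since $g$ is bounded, the functions $g(\cdot,v)$ are uniformly Lipschitz near $u_0$. Thus $g(u_0,v)-\ell_{u,v}(u_0)<\eta/2$ for $u$ in a ball around $u_0$ with radius proportional to $\eta$. This proves the claim.

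It follows that $|A_{\eta/2}|\ge2^{-d-1}|A_\eta|$ for arbitrarily small $\eta$. Fix $\varepsilon\in(0,1)$ and choose such an $\eta$ so small that, on $\mathcal K$,
$$S(\ell,v)<\eta\quad\Longrightarrow\quad|\ell-\underline f(\cdot,v)-a|\le\varepsilon/2\ \text{ on }\mathcal U.\tag{5}$$
Set $b=a+\varepsilon$, $\chi=(1-S/\eta)_+$ and $\omega(u,v)=\chi(\ell_{u,v},v)$. Then $\chi$ is convex on $\mathcal K$, takes values in $[0,1]$, and
$$\textstyle\int\omega\ge\frac12|A_{\eta/2}|\ge2^{-d-2}|A_\eta|.\tag{6}$$

**Step 3: A competitor.** For $t\in(0,1)$ with $t\|b\|_\infty\le\varepsilon/2$, define
$$g_t(u,v)=\sup_{\ell:(\ell,v)\in\mathcal K}\big[\ell(u)-t\chi(\ell,v)b(u)\big].$$
This is a supremum of convex functions of $u$. We check concavity in $v$ in two cases.

- If $b(u)\ge0$, the bracket is jointly concave in $(\ell,v)$. Hence $g_t(u,\cdot)$ is concave, and it is at most $g(u,\cdot)$.
- If $b(u)<0$, then (5) gives $\ell(u)<g(u,v)-\varepsilon/2$ whenever $\chi(\ell,v)>0$. Such $\ell$ do not affect the supremum, and $g_t(u,\cdot)=g(u,\cdot)$.

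Thus $g_t\in\mathcal C$ and $g_t\le g$.

Next, let $\ell$ support $g(\cdot,v)$ at $u$. Then $g_t(u,v)\ge g(u,v)-t\chi(\ell,v)b(u)$. If $\chi(\ell,v)>0$, then (5) gives $b(u)\le(g-\underline f)(u,v)+2\varepsilon$. Therefore $g_t\ge\underline f-2t\varepsilon$ everywhere.

Let $g_t'$ be the concave envelope in $v$ of $\max(g_t,\underline f)$. As a supremum of convex combinations of convex functions of $u$, it is convex in $u$. Both $g$ and $g_t+2t\varepsilon$ are concave in $v$ and dominate $\max(g_t,\underline f)$, so
$$\max(g_t,\underline f)\le g_t'\le\min(g,\ g_t+2t\varepsilon).$$
Almost everywhere outside $A_\eta$ we have $g_t=g_t'=g$. Applying (3) to $g_t'$ therefore gives
$$\langle g-y,\ g-g_t\rangle\le2t\varepsilon\|g-y\|_\infty|A_\eta|.$$

**Step 4: First variation.** We have $0\le(g-g_t)/t\le\|b\|_\infty$. Where $g(\cdot,v)$ is differentiable, near-maximizers in the definition of $g_t$ converge to $\ell_{u,v}$ as $t\downarrow0$. Hence $(g-g_t)/t\to\omega b$ almost everywhere. On $A_\eta$, (5) gives $b>0$ and $g-y\ge b-c-2\varepsilon$. By dominated convergence,
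$$\textstyle\int\omega b^2\le(c+2\varepsilon)\int\omega b+2\varepsilon\|g-y\|_\infty|A_\eta|.\tag{7}$$

For fixed $v$, convexity makes $\ell_{u,v}(u_0)$ nonincreasing as $u$ moves away from $u_0$ along a ray. The same holds for $\omega$. On each ray, $\omega$ is thus a mixture of indicators of initial segments on which $b\ge0$. Fact 2, applied in polar coordinates around $u_0$, gives
$$\textstyle b(u_0)\int\omega b\le\frac{d_u+2}{2}\int\omega b^2,\qquad\int\omega b\ge\frac{b(u_0)}{d_u+1}\int\omega.$$
Combining these with (6) and (7), we obtain
$$\frac{2\,a(u_0)}{d_u+2}\le c+2\varepsilon+\frac{2^{d+3}(d_u+1)\|g-y\|_\infty}{a(u_0)}\,\varepsilon.$$
Letting $\varepsilon\downarrow0$ proves (4). ∎

*Proof of Theorem 1(a).* We do not yet know that $\Pi y$ is bounded, so we first impose obstacles. For $\lambda>1$, put
$$\underline f=f+1-\lambda\Lambda_-,\qquad\overline f=f+\lambda\Lambda_+,\qquad\text{so that}\qquad\overline f-\underline f=\lambda\Lambda+(\lambda-1).$$
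Let $g$ be the projection of $y$ onto the closed convex set $\{\psi\in\mathcal C:\underline f\le\psi\le\overline f\}$. It satisfies (3).

Since $y\le\underline f+\lambda\Lambda_-$ and $\frac{d_u+2}{2}\Lambda_-=\Lambda$, Lemma 1 gives
$$g\le\underline f+\lambda\Lambda=\overline f-(\lambda-1).$$
Now negate all functions and exchange the players. Since $y\ge\overline f-\lambda\Lambda_+$ and $\frac{d_v+2}{2}\Lambda_+=\Lambda$, the lemma gives
$$g\ge\overline f-\lambda\Lambda=\underline f+(\lambda-1).$$

Thus $g$ stays uniformly away from both obstacles. For every bounded $\psi\in\mathcal C$, the function $g+t(\psi-g)$ is feasible for small $t>0$, so $\langle y-g,\psi-g\rangle\le0$. By Fact 1, $g=\Pi y$. Letting $\lambda\downarrow1$ completes the proof. ∎

### A.3 A Residual Supported on a Staircase

We construct functions of $\alpha=\|u\|$ and $\beta=\|v\|$. In these variables, the uniform measure near the origin has density proportional to $\alpha^{d_u-1}\beta^{d_v-1}$.

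**Heights.** Let $d_j=d_u$ for odd $j$ and $d_j=d_v$ for even $j$. Set $H_0=0$ and $H_1=1$. For $j\ge2$, set
$$c_j=\begin{cases}1-H_{j-1},&j\text{ odd},\\H_{j-1},&j\text{ even},\end{cases}\qquad H_j=H_{j-1}+(-1)^{j+1}\frac{d_j+2}{2}c_j.$$
By induction, $H_j\ge1$ for odd $j$, $H_j\le0$ for even $j$, and $c_j\ge1$. For odd $j$,
$$H_{j+2}=1+\frac{d_u}{2}+\frac{d_ud_v}{4}H_j.$$
Hence $H_j\to\Lambda_+$ along odd indices, including when $\Lambda_+=\infty$. Fix an odd $N\ge3$ with $H_N>M$.

**Paths.** For small $\varepsilon>0$, let $\Gamma_0$ be the path in the $(\alpha,\beta)$-quadrant with the following $N$ segments.

- For odd $j$, $\alpha$ decreases from $\varepsilon^j$ to $\varepsilon^{j+2}$ at $\beta=\varepsilon^{j+1}$. For $j=N$, it decreases all the way to $0$.
- For even $j$, $\beta$ decreases from $\varepsilon^j$ to $\varepsilon^{j+2}$ at $\alpha=\varepsilon^{j+1}$.

For $|\theta|\le\varepsilon^{N+2}$, obtain $\Gamma_\theta$ by moving the last vertex by $(0,\theta)$ and every other vertex by $(-\theta,\theta)$. These paths are disjoint and fill a thin corridor.

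Parametrize segment $j$ of $\Gamma_\theta$ affinely by $x\in[0,1]$, in the direction of travel. On the corresponding part of the corridor, write
$$\alpha^{d_u-1}\beta^{d_v-1}\,d\alpha\,d\beta=m_j\,\varphi_j(x)\,dx\,d\theta,$$
where $\varphi_j$ is a probability density. Both $m_j$ and $\varphi_j$ depend smoothly on $\theta$. As $\varepsilon\downarrow0$, uniformly in $x$ and $\theta$,
$$\varphi_j(x)\to d_j(1-x)^{d_j-1},\qquad m_j/m_{j-1}\to0.\tag{8}$$
The first limit holds because the moving coordinate is $\varepsilon^j(1-x+O(\varepsilon^2))$. The second holds because the weight is nonincreasing along the path and successive lengths have ratio $O(\varepsilon)$.

**Residuals.** For $j\ge2$, define
$$w_j(x)=c_j\Big(1-\frac{d_j+2}{2}x\Big)-\Big(1-\frac x\varepsilon\Big)_++\kappa_jx(1-x).$$
Starting from $\lambda_N=0$, determine $\kappa_j$ and then $\lambda_{j-1}$, for $j=N,\dots,2$, by
$$\int_0^1w_j\,x\,\varphi_j\,dx=\lambda_j,\qquad\lambda_{j-1}=\frac{m_j}{m_{j-1}}\int_0^1w_j\,(1-x)\,\varphi_j\,dx.\tag{9}$$
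These numbers are smooth in $\theta$. We have the identity
$$\int_0^1\Big(1-\frac{d_j+2}{2}x\Big)x(1-x)^{d_j-1}dx=0.$$
Together with (8), it shows by backward induction that every $\kappa_j$ and $\lambda_j$ tends to $0$, uniformly in $\theta$.

For the first segment, fix a smooth $B\ge0$ that vanishes on $[0,\frac14]$ and equals $1-x$ on $[\frac12,1]$. Put $w_1=-\lambda_1B''/\varphi_1$. Then $w_1\to0$ uniformly, and integration by parts gives
$$\int_0^1w_1\,x\,\varphi_1\,dx=\lambda_1,\qquad\int_0^1w_1\,(1-x)\,\varphi_1\,dx=0.\tag{10}$$

**Lemma 2 (Staircase inequality).** *Let $\varepsilon$ be small enough. Let $\psi$ be continuous on $\Gamma_\theta$, with restriction $\psi_j(x)$ to segment $j$ convex for odd $j$ and concave for even $j$. Then*
$$\sum_{j=1}^N(-1)^{j+1}m_j\int_0^1w_j\,\psi_j\,\varphi_j\,dx\le0,$$
*with equality if every $\psi_j$ is affine.*

*Proof.* If every $\psi_j$ is affine, (9) and (10) show that the coefficient of each vertex value is zero. Subtracting the piecewise affine interpolant, we may therefore assume that $\psi$ vanishes at all vertices. Then $b_j=(-1)^j\psi_j$ is concave and nonnegative, and it suffices to show that $\int w_jb_j\varphi_j\ge0$ for each $j$.

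Let $j\ge2$. For small $\varepsilon$, the function $w_j$ starts at $c_j-1\ge0$, increases on $[0,\varepsilon]$, decreases on $[\varepsilon,1]$, and is negative at $1$. It thus changes sign once, at some $x_*\in(0,1)$. For any concave $b\ge0$, the ratio $b(x)/x$ is nonincreasing, so
$$\int_0^1w_j\,b\,\varphi_j\,dx\ge\frac{b(x_*)}{x_*}\int_0^1w_j\,x\,\varphi_j\,dx=\frac{b(x_*)}{x_*}\lambda_j.$$
Taking $b=1-x$ shows that $\lambda_j\ge0$ implies $\lambda_{j-1}\ge0$. Hence all $\lambda_j$ are nonnegative, and taking $b=b_j$ proves the claim for $j\ge2$.

For $j=1$ and smooth $b_1$, integration by parts gives $\int w_1b_1\varphi_1=-\lambda_1\int Bb_1''\ge0$. The general case follows by approximating $b_1$ with its Bernstein polynomials. ∎

Choose a smooth cutoff $\zeta(\theta)\in[0,1]$, compactly supported in $|\theta|<\varepsilon^{N+2}$, with $\zeta(0)=1$. On segment $j$ of $\Gamma_\theta$, set
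$$h=\zeta(\theta)\big[(1-x)H_{j-1}+xH_j\big],\qquad w=(-1)^{j+1}\zeta(\theta)\,w_j(x).$$
Extend both by zero outside the corridor. Direct substitution gives
$$h+w=\zeta(\theta)\cdot\begin{cases}x+w_1(x),&j=1,\\(1-x/\varepsilon)_+-\kappa_jx(1-x),&j\text{ even},\\1-(1-x/\varepsilon)_++\kappa_jx(1-x),&j\ge3\text{ odd}.\end{cases}$$
These expressions agree at shared vertices and vanish at the first vertex, so $h$ and $w$ are Lipschitz. Given $\eta>0$, we now fix $\varepsilon$ so small that Lemma 2 holds, the corridor corresponds to a compact subset of $\Omega$, and
$$-\eta\le h+w\le1+\eta.\tag{11}$$

For $\psi\in\mathcal C$, the average of $\psi$ over the spheres $\|u\|=\alpha$, $\|v\|=\beta$ is continuous, convex in $\alpha$ and concave in $\beta$. Applying Lemma 2 to this average and integrating against $\zeta(\theta)\,d\theta$ gives
$$\langle w,\psi\rangle\le0\qquad\text{for all }\psi\in\mathcal C,\tag{12}$$
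with equality if the average is affine on every segment of every $\Gamma_\theta$.

### A.4 Convex-Concave Functions Adapted to the Staircase

Work in a square $[0,R]^2$ containing all pairs $(\|u\|,\|v\|)$. Draw the lines $\alpha+\beta=\text{const}$ through all vertices of $\Gamma_0$ except the last. They cut the square into bands, numbered $0,\dots,N$ towards the origin. Segment $j$ of each $\Gamma_\theta$ crosses band $j$ from side to side.

The function $h$ is continuous, and it is smooth on each closed band. It satisfies $h_{\alpha\alpha}=0$ on odd bands and $h_{\beta\beta}=0$ on even bands.

**Lemma 3 (Removing the creases).** *There is a $C^1$ function $\tilde h$, piecewise $C^2$ with bounded second derivatives, such that $\|\tilde h-h\|_\infty\le\eta$, $\tilde h_{\alpha\alpha}\le0$ on odd bands, and $\tilde h_{\beta\beta}\ge0$ on even bands.*

*Proof.* Consider one dividing line $\alpha+\beta=a$. Use the coordinates $\alpha-\beta$ and $z=\pm(\alpha+\beta-a)$, with $z>0$ on the side of the even band. Let $J=J(\alpha-\beta)$ be the jump $\partial_zh(0^+)-\partial_zh(0^-)$, which is smooth. Fix $C>\|J\|_\infty$. For small $\nu>0$, put
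$$k=\begin{cases}-(C-J/2)\,\dfrac{(\nu-|z|)_+^2}{2\nu},&z\le0,\\[2mm](C+J/2)\,\dfrac{(\nu-|z|)_+^2}{2\nu}-C\nu,&z\ge0.\end{cases}$$
The function $k$ is continuous, and $\partial_zk$ jumps by $-J$ at $z=0$. Hence $h+k$ is $C^1$ across the line.

On $-\nu<z<0$ we have $k_{\alpha\alpha}=-(C-J/2)/\nu+O(1)<0$. On $0<z<\nu$ we have $k_{\beta\beta}=(C+J/2)/\nu+O(1)>0$. Elsewhere $k$ is locally constant, and $\|k\|_\infty=O(\nu)$. Add one such correction for each dividing line and take $\nu$ small. ∎

*Proof of Theorem 1(b).* Let $\Phi$ be a $C^1$ function of $\alpha+\beta$ with $\Phi''=0$ on odd bands and $\Phi''=2$ on even bands. Define
$$g=C_1\big[\Phi(\alpha+\beta)-\beta^2\big]+C_2(\alpha-\beta),\qquad f=g-\tilde h,\qquad y=g+w.$$
The pair $(g_{\alpha\alpha},g_{\beta\beta})$ equals $(0,-2C_1)$ on odd bands and $(2C_1,0)$ on even bands. By Lemma 3, for large $C_1$ both $g$ and $f$ are convex in $\alpha$ and concave in $\beta$. For large $C_2$, both are also increasing in $\alpha$ and decreasing in $\beta$. As functions of $(u,v)$, they are then Lipschitz members of $\mathcal C$.

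The function $g$ is affine on every segment of every $\Gamma_\theta$. By (12), $\langle y-g,\psi-g\rangle\le0$ for all $\psi\in\mathcal C$, so $\Pi y=g$.

By (11), $y-f=w+\tilde h$ takes values in $[-2\eta,1+2\eta]$. At $u=0$, $\|v\|=\varepsilon^{N+1}$, we have $g-f\ge H_N-\eta$. Replace $f$ by $f-2\eta$ and divide all three functions by $1+4\eta$. For small $\eta$, this gives the first triple.

For the second, take the first triple $(f',y',g')$ with the players exchanged, and set $(f,y,g)=(-f'-1,-y',-g')$. ∎

## Appendix B: Proof of Theorem 2

**Part (a).** Fix $\delta>\delta_*$ and an admissible $f$ with $\|f-Q^*\|_\infty\le\delta$. The iterates are measurable in $s$ by Fact 1 and the continuity of $\Pi$. Write $o_k=\operatorname{osc}(Q_k-Q^*)$.

The map $\operatorname{val}$ is monotone and commutes with adding constants. Hence $\mathcal TQ_k-f$ takes values in one interval of length $\gamma o_k+2\delta$, common to all states. After shifting and rescaling, Theorem 1(a) places $Q_{k+1}-f$ in an interval that contains this one and is $\Lambda$ times as long. Therefore
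$$o_{k+1}\le\Lambda(\gamma o_k+2\delta)+2\delta\le\gamma\Lambda\,o_k+4\Lambda\delta.$$
Iterating and letting $\delta\downarrow\delta_*$ proves the bound. If $\delta_*=0$, the same inclusion gives
$$\|Q_{k+1}-Q^*\|_\infty\le\gamma\|Q_k-Q^*\|_\infty+\gamma\Lambda\,o_k,$$
and uniform convergence follows.

**Part (b).** We first convert pointwise errors into errors in the value.

**Lemma 4 (Tilting).** *In Theorem 1(b), the conclusions $g-f>M$ and $g-f<1-M$ can be replaced by $\operatorname{val}g-\operatorname{val}f>M$ and $\operatorname{val}g-\operatorname{val}f<1-M$, respectively. One may also require $\operatorname{val}g=0$.*

*Proof.* The projection $\Pi$ commutes with adding affine functions. Suppose $g-f>M$ at $(u_0,v_0)\in\Omega$. Using a subgradient of $g(\cdot,v_0)$ and a supergradient of $f(u_0,\cdot)$, subtract one linear function from the whole triple so that $u_0$ minimizes $g(\cdot,v_0)$ and $v_0$ maximizes $f(u_0,\cdot)$. Then $\operatorname{val}g\ge g(u_0,v_0)$ and $\operatorname{val}f\le f(u_0,v_0)$. For the second triple, exchange the roles of $f$ and $g$. Finally, subtract a constant. ∎

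Since $\Lambda_++\Lambda_--1>1/\gamma$, Lemma 4 gives triples $(f_\pm,y_\pm,g_\pm)$ with
$$\operatorname{val}g_\pm=0,\qquad D:=\operatorname{val}f_--\operatorname{val}f_+>1/\gamma.$$
Let $p$ be an affine function mapping $\mathcal U$ onto $[0,1]$. Consider the following game, which satisfies Assumption 1.

| State | Reward | Next state |
|---|---|---|
| $s_\pm$ | $y_\pm$ | $s_+$ with probability $(y_\pm-f_\pm)/(\gamma D)$, otherwise $s_-$ |
| $s_0$ | $\frac12\gamma D\,p(u)$ | $s_+$ with probability $p(u)$, otherwise $s_-$ |

Let $c=\gamma\operatorname{val}(f_-)/(1-\gamma)$. Substitution into the Bellman equation shows that
$$Q^*(s_\pm,\cdot,\cdot)=f_\pm+c,\qquad Q^*(s_0,u,v)=c-\tfrac12\gamma D\,p(u).$$
In particular, $Q^*$ is convex-concave.

From $Q_0=0$, exact FQI produces $\bar Q=\Pi r$. This equals $g_\pm$ at $s_\pm$ and $\frac12\gamma Dp$ at $s_0$. Its value is $0$ at all three states, so $\mathcal T\bar Q=r$ and the iteration remains at $\bar Q$.

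Since $Q^*$ has pure saddle points, every policy pair satisfies
$$\sup_{\mu'}V^{\pi,\mu'}\ge V^*\ge\inf_{\pi'}V^{\pi',\mu}$$
at every state. At $s_0$, the left side is at least $Q^*(s_0,\pi(s_0),\cdot)$. For uniform $\rho$, it follows that
$$\texttt{NashGap}_\rho(\pi,\mu)\ge\tfrac16\gamma D\,\big(1-p(\pi(s_0))\big).\tag{13}$$
Every saddle-point policy of $\bar Q$ has $p(\pi(s_0))=0$, so its gap is at least $\gamma D/6$. ∎

## Appendix C: Proof of Theorem 3

We need a stability estimate whose constants do not depend on $\mathcal F$.

**Lemma 5 (Stability of values).** *For all $L_0,\tau>0$ there is $\iota>0$ with the following property. Let $\phi\in\mathcal C$ be $L_0$-Lipschitz and bounded by $L_0$. Let $Q\in\mathcal C$ be continuous on $\mathcal U\times\mathcal V$ with $\|Q-\phi\|_2\le\iota$, and let $(\hat u,\hat v)$ be an $\iota$-accurate saddle point of $Q$. Then*
$$\max_v\phi(\hat u,v)-\tau\le Q(\hat u,\hat v)\le\min_u\phi(u,\hat v)+\tau.$$
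*In particular, $|Q(\hat u,\hat v)-\operatorname{val}\phi|\le\tau$ and $\max_v\phi(\hat u,v)\le\operatorname{val}\phi+2\tau$.*

*Proof.* Fix $v$, and let $(X,Z)$ be uniform on $\Omega$. Put $X_\eta=(1-\eta)\hat u+\eta X$ and $Z_\eta=(1-\eta)v+\eta Z$. By convexity in $u$,
$$\mathbb E\,Q(X_\eta,Z_\eta)\le(1-\eta)\big(Q(\hat u,\hat v)+\iota\big)+\eta\,\mathbb E\,Q(X,Z_\eta).$$
Replacing $Q$ by $\phi$ changes each expectation by at most $\eta^{-d/2}\iota$. For $\eta\le\frac12$, this gives
$$Q(\hat u,\hat v)\ge\phi(\hat u,v)-O(\eta)-O(\eta^{-d/2}\iota),$$
with constants depending only on $L_0$ and the action sets. Choose $\eta$ small and then $\iota$ small. The upper bound is symmetric. ∎

**The game.** Since $\Lambda_+=\infty$, Lemma 4 gives a triple $(f,y,g)$ with $\operatorname{val}g=0$ and $\operatorname{val}f=-D$, where $D>2/\gamma^2$. With $p$ as in Appendix B, consider the following game.

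| State | Reward | Next state |
|---|---|---|
| $s_+$ | $y$ | $s_0$ with probability $2(y-f)/(\gamma^2D)$, otherwise $s_-$ |
| $s_0$ | $\frac12\gamma D\,p(u)$ | $s_+$ with probability $p(u)$, otherwise $s_-$ |
| $s_-$ | $0$ | $s_-$ |

By substitution, $Q^*$ equals $f$, $-\frac12\gamma Dp$ and $0$ at these three states. Thus $Q^*$ is convex-concave, $\|V^*\|_\infty=D$, and (13) holds again.

**Per-iteration error.** Let $W_k(s)$ be the value of $Q_k$ at the oracle's actions. The conditional mean of the regression target is $Y_k=r+\gamma PW_k$.

The set $\mathcal Y=\{r+\gamma PW:\|W\|_\infty\le D\}$ is compact in $L^2(\sigma)$, and so is its statewise projection $\Pi\mathcal Y$. By Fact 1, for each $\epsilon_0\in(0,1)$ we can choose $L$ so that every member of $\Pi\mathcal Y$ lies within $\epsilon_0$ of $\mathcal C_L$. It then lies within $2\epsilon_0$ of $\mathcal F$.

By the Arzelà–Ascoli theorem, $\mathcal F$ has finite sup-norm covers. Apply Hoeffding's inequality to each fresh batch, with a union bound over a sufficiently fine cover and over the rounds. For $n\ge C_{\mathcal F}\log(2K/\delta)$, with probability at least $1-\delta$,
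$$\|Q_{k+1}-Y_k\|_{2,\sigma}^2\le\inf_{\phi\in\mathcal F}\|\phi-Y_k\|_{2,\sigma}^2+\epsilon_0\qquad\text{for all }k<K.$$
On this event, whenever $Y_k\in\mathcal Y$, the projection inequality gives
$$\|Q_{k+1}-\Pi Y_k\|_{2,\sigma}^2\le\|Q_{k+1}-Y_k\|_{2,\sigma}^2-\|\Pi Y_k-Y_k\|_{2,\sigma}^2\le C\epsilon_0,$$
where $C$ depends only on the game. At each state, $Q_{k+1}$ is therefore within $\sqrt{3C\epsilon_0}$ of $\Pi Y_k$ in $L^2$.

**Propagation across iterations.** For a small $\xi\in(0,D/8]$, we show by induction that
$$|W_k(s_+)|\le D/8,\qquad|W_k(s_0)|\le\xi,\qquad|W_k(s_-)|\le\xi.\tag{14}$$
This holds at $k=0$. Suppose it holds at $k$, so that $Y_k\in\mathcal Y$.

At $s_+$, the target differs from $y$ by at most $\xi$. Since $\Pi$ is nonexpansive in $L^2$, the new iterate is within $\xi+\sqrt{3C\epsilon_0}$ of $g$. Fix $\xi$ so that Lemma 5 applies to $\phi=g$ with $\tau=D/8$ and $\iota=2\xi$. For small $\epsilon_0$, we obtain $|W_{k+1}(s_+)|\le D/8$.

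At $s_-$ and $s_0$, the targets are, respectively,
$$\gamma W_k(s_-)\qquad\text{and}\qquad\gamma W_k(s_-)+\gamma\big(D/2+W_k(s_+)-W_k(s_-)\big)\,p(u).$$
They are affine, so they equal their projections. The coefficient of $p$ lies between $\gamma D/4$ and $3\gamma D/4$, so both have value $\gamma W_k(s_-)$.

Take $\epsilon_0$ small enough that Lemma 5 applies to all such targets with $\tau=\min\{(1-\gamma)\xi,\ \gamma D/16\}$. Then $|W_{k+1}(s_0)|$ and $|W_{k+1}(s_-)|$ are at most $\gamma\xi+\tau\le\xi$, which proves (14) at $k+1$. The constants $\xi$, $\epsilon_0$ and $L$ are chosen in this order and do not depend on $\mathcal F$ or $k$.

At $s_0$, Lemma 5 also gives $\frac14\gamma D\,p(\pi_{k+1}(s_0))\le2\tau$, so $p(\pi_{k+1}(s_0))\le\frac12$. By (13), the Nash gap is at least $\gamma D/12$. ∎

## Appendix D: Proof of Proposition 1

Let $\Pi_u$ be the projection onto convex functions of $u$, and $\Pi_v$ the projection onto concave functions of $v$. We first show that, for functions of $u$ alone with $f$ continuous and convex,
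$$f\le y\le f+1\quad\Longrightarrow\quad f\le\Pi_uy\le f+\tfrac{d_u+2}{2}.\tag{15}$$

Let $g$ be closest to $y$ among convex functions between $f$ and $f+d_u+2$. Viewed as a function on $\Omega$, it satisfies (3) with $\underline f=f$, because a competitor $g'$ can be replaced by its average over $v$. Lemma 1 gives $g\le f+\frac{d_u+2}{2}$, so $g$ stays uniformly below the upper obstacle.

Hence $g$ is at least as close to $y$ as every bounded convex $\psi\ge f$. Replacing any bounded convex $\psi$ by $\max(\psi,f)$ does not increase its distance to $y$. By density, $g=\Pi_uy$, which proves (15). The symmetric statement for $\Pi_v$ places the error in $[-d_v/2,1]$.

Constants, centered functions of $u$, centered functions of $v$, and bilinear forms are mutually orthogonal. With $(X,Z)$ uniform on the product of cubes, the projection onto $\mathcal A$ is therefore
$$\Pi_{\mathcal A}y=\Pi_u(\mathbb E_vy)+\Pi_v(\mathbb E_uy)-\mathbb Ey+9\,\mathbb E\big[y(X,Z)\,(u\cdot X)(v\cdot Z)\big].$$

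Let $f\in\mathcal A$ be continuous on $\mathcal U\times\mathcal V$, and let $f\le y\le f+1$. Subtract the same formula for $f$. The four differences lie, respectively, in
$$\big[0,\tfrac{d_u+2}{2}\big],\qquad\big[-\tfrac{d_v}{2},1\big],\qquad[-1,0],\qquad\big[-\tfrac32\sqrt{d_ud_v},\ \tfrac32\sqrt{d_ud_v}\big].$$
The last bound is the Cauchy–Schwarz inequality applied to $y-f-\frac12$.

Thus $\Pi_{\mathcal A}y-f$ lies in a fixed interval that contains $[0,1]$ and has length $3+d/2+3\sqrt{d_ud_v}\le2d+3$. The proof of Theorem 2(a), with $f=Q^*$ and $2d+3$ in place of $\Lambda$, completes the argument. ∎
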